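\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Had}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\lmod}{\ell_{\mathrm{mod}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Sharp Near-Optimality of WUSH for KV Cache Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy of a low-bit KV cache depends on the linear transform applied before quantization.
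For the QuEST quantizer with clipping level $\alpha_b$, the WUSH transform is known to be within a factor $1+O(\alpha_b^{-2})$ of optimal.
That guarantee assumes a tail condition and an alignment condition, replaces rounding by independent noise, and admits only sensitivity-balanced competitors.
We show that choosing the signs and order of the WUSH eigenvectors at random removes both conditions.
For arbitrary data, the factor becomes $1+(3+o(1))\alpha_b^{-2}$, plus a spectral term that decays exponentially in the bitwidth.
We then remove the noise model and the balance restriction as well.
For data with a small Gaussian perturbation and a mild condition-number bound, WUSH is within $1+(2+o(1))\alpha_b^{-2}$ of every invertible transform under the actual deterministic quantizer, uniformly in the dimension.
Examples show that the constants $3$ and $2$ are exact and that neither the spectral term nor the perturbation can be omitted.
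\end{abstract}

\section{Introduction}

Serving a language model at long context lengths requires storing and rereading a large number of keys and values.
Quantizing this key-value (KV) cache saves memory and bandwidth, and a well-chosen change of basis reduces the resulting error.
WUSH~\citep{wush} computes such a transform in closed form from a Gram matrix and a Hessian.
WUSH-KV~\citep{wushkv} applies it to the cache and proves that it is near-optimal for the clipped QuEST quantizer~\citep{quest}.

That theorem has four restrictions.
The transformed data must have Gaussian-type tails, and their clipping errors must avoid sensitive directions.
Rounding is modeled by independent uniform noise.
Finally, a competing transform must give all coordinates the same sensitivity.
The theorem therefore leaves open whether some other transform can do much better on the quantizer that is actually run.

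In this work, we address all four restrictions without changing the WUSH formula.
The formula contains an eigendecomposition whose signs and ordering are unspecified, and we choose them uniformly at random.
Our first theorem stays in the setting of WUSH-KV and holds for arbitrary data, with an explicit finite-bit bound in place of the tail and alignment conditions.
Our second theorem concerns deterministic rounding and all invertible transforms.
Such a comparison fails for arbitrary data, which may lie on a rotated copy of the quantization grid.
We prove it for data with a Gaussian perturbation that may be exponentially small in the bitwidth.
The main step shows that a transform with small loss cannot contract many directions strongly, so the white-noise formula is a valid lower bound for every transform that could compete.
For both theorems, we determine the exact leading constant of the excess loss.

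\section{Related Work}

\textbf{Guarantees for adaptive transforms.}
\citet{wush} derive WUSH under a stochastic model of AbsMax quantization.
The closest result to ours is the near-optimality theorem of \citet{wushkv}, stated in Section~\ref{sec:background}.
We reuse its loss decomposition and its identities for the Gaussian-optimal grid.
\citet{sao} prove a nuclear-norm lower bound over all invertible transforms for subtractive dither on an unbounded grid, and explicitly exclude deterministic rounding with clipping.
\citet{kashin} refine WUSH by minimizing a surrogate in which a measured error covariance is held fixed.
In our lower bound, the error covariance changes with the transform.

\textbf{Randomized Hadamard transforms.}
Random signs before a Hadamard transform go back to \citet{ailon} and are used for language models in QuaRot~\citep{quarot}.
\citet{benbasat} and \citet{feng} prove quantization guarantees for such transforms.
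Our tail estimate is a direct use of the Rademacher inequalities of \citet{pinelis} and \citet{bentkus}.
The additional step here is to use a random ordering to bound the clipping error in each eigendirection of the Hessian.

\textbf{The white-noise model.}
Additive rounding noise originates with \citet{bennett}.
It is justified for a fixed smooth source as the step tends to zero~\citep{viswanathan,jimenez}, and it can fail at a fixed step~\citep{melnykova}.
Those limit theorems do not suffice here, because the competitor and the dimension may change with the bitwidth and the step depends on the input.
Our perturbed-data formulation follows the smoothed analysis of \citet{spielman}.

\section{Background on WUSH and the QuEST Quantizer}
\label{sec:background}

Throughout, $\Had$ is a normalized Hadamard matrix of order $d\ge4$, so $d$ is divisible by $4$.
The constants $C,c>0$ and those in $O(\cdot)$ are absolute.
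Asymptotic statements refer to large bitwidth $b$.

\textbf{The quantizer.}
Let $\zeta\sim\mathcal N(0,1)$, and let $\alpha=\alpha_b$ minimize the mean squared error of rounding $\zeta$ to $2^b$ equally spaced levels from $-\alpha$ to $\alpha$.
Write $D$ for this error, and set
\[
\delta=\frac{2\alpha}{2^b-1},\qquad p=\Prob(|\zeta|>\alpha),\qquad \omega=\E(|\zeta|-\alpha)_+^2 .
\]
Lemma~\ref{lem:gauss} gives $\alpha^2=\Theta(b)$ and hence $\delta^2=\Theta(b4^{-b})$.
Let $\clip$ be the coordinatewise projection onto $[-\alpha/\delta,\alpha/\delta]$.
QuEST sets $\Q(0)=0$ and, for nonzero $y\in\R^d$,
\[
\Delta=\delta\|y\|/\sqrt d,\qquad u=y/\Delta,\qquad \Q(y)=\Delta\clip\left(\lfloor u\rfloor+\tfrac12\right).
\]
Note that $\|u\|=\sqrt d/\delta$.
With $\{t\}$ the fractional part, put $f(t)=\frac12\{t\}(1-\{t\})$ and $f'(t)=\frac12-\{t\}$.
The error $e=\Q(y)-y$ is the sum of a rounding error $n$ and a clipping error $o$ with disjoint supports,
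\[
n_i=\Delta f'(u_i)\,\mathbf 1\{|u_i|\le\alpha/\delta\},\qquad o=\Delta(\clip(u)-u).
\]

\textbf{The actual and modeled losses.}
Let $x_j\in\R^d$ be finitely many data columns with Gram matrix $M=\sum_jx_jx_j^\top\succ0$, and let $H\succ0$ be the Hessian of the output loss.
For an invertible $T$, write $B_T=T^{-\top}HT^{-1}$, and let $\Delta_j,u_j,e_j,o_j$ be the quantities above for $y=Tx_j$.
The actual loss is
\[
\ell(T)=\frac12\sum_je_j^\top B_Te_j .
\]
Replacing rounding by independent uniform noise and averaging over that noise gives the modeled loss
\begin{equation}
\lmod(T)=\frac1{24}\sum_j\Delta_j^2\sum_{i:\,|u_{j,i}|\le\alpha/\delta}(B_T)_{ii}+\frac12\sum_jo_j^\top B_To_j .
\label{eq:model}
\end{equation}
Neither loss changes when $T$ is multiplied by a positive scalar.
The transform is \emph{sensitivity-balanced} if $B_T$ has constant diagonal.

\textbf{The WUSH guarantee.}
Up to such a scalar, the undamped WUSH transform is
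\begin{equation}
LL^\top=H,\qquad U\Lambda U^\top=L^\top ML,\qquad T_\star=\Had\Lambda^{-1/4}U^\top L^\top .
\label{eq:wush}
\end{equation}
Let $\sigma_i$ be the diagonal entries of $\Lambda^{1/2}$, and define
\[
\ell_0=\frac{\delta^2}{24d}\Big(\sum_i\sigma_i\Big)^2,\qquad
\nu=\frac{d\sum_i\sigma_i^2}{(\sum_i\sigma_i)^2},\qquad
\chi=\frac{\max_i\sigma_i}{\min_i\sigma_i}.
\]
Then $1\le\nu\le\min(d,\chi)$.
Both $T_\star MT_\star^\top$ and $B_\star=B_{T_\star}$ equal $\Had\Lambda^{1/2}\Had^\top$, so $T_\star$ is sensitivity-balanced.
For $\alpha>1$ and sensitivity-balanced $T$, \citet{wushkv} prove
\begin{equation}
\lmod(T_\star)\le\Big(1+\frac{1+3C_{\mathrm{tail}}C_{\mathrm{align}}}{\alpha^2-1}\Big)\lmod(T).
\label{eq:old}
\end{equation}
Here $C_{\mathrm{tail}}\ge1$ is an assumed bound on the ratio of the normalized, energy-weighted tail of the transformed data to the Gaussian tail.
The constant $C_{\mathrm{align}}\ge1$ is assumed to satisfy $\sum_jo_j^\top B_\star o_j\le C_{\mathrm{align}}d^{-1}\tr(B_\star)\sum_j\|o_j\|^2$.

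\section{Near-Optimality of Randomized WUSH}

This section specifies the randomization, states the two guarantees, and then shows in what sense they are sharp.

\subsection{Random Signs and Ordering}

A fixed eigendecomposition cannot serve all data.
If $M=H=I$, then $T_\star$ is orthogonal, and the data may be the columns of $T_\star^{-1}$.
Each transformed column is then a single spike, which is almost entirely clipped when $d$ is large.

\begin{definition}
Fix the factors in \eqref{eq:wush} as functions of $(M,H)$, and let $P$ be a uniformly random signed permutation matrix.
The \emph{randomized WUSH transform} is $T_\star=\Had P\Lambda^{-1/4}U^\top L^\top$.
\end{definition}

This is \eqref{eq:wush} for the equally valid eigendecomposition $(UP^\top,P\Lambda P^\top)$.
The matrix $P$ is drawn once during calibration and has no inference cost.
From now on, $T_\star$ denotes this transform.

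\subsection{Arbitrary Data}

Let $K=\min(3.18,\,1+14.11/\alpha)$.
Set $\Gamma=0$ if $d\le\alpha^2$, and otherwise set
\[
\Gamma=\frac{12}{\delta^2}\Big(\frac{d}{d-3}K\omega+4K^2p^2(1+\nu)\Big).
\]

\begin{theorem}
\label{thm:model}
Let $\alpha>1$.
For all data with $M\succ0$, all $H\succ0$, and every sensitivity-balanced $T$,
\[
\E\,\lmod(T_\star)\le\frac{1+\Gamma}{1-\alpha^{-2}}\,\lmod(T)
\le\left(1+3\alpha^{-2}+O(\alpha^{-3}+\nu\delta^2)\right)\lmod(T).
\]
\end{theorem}

Appendix~\ref{app:model} contains the proof.
The expectation is over $P$, so at least one eigendecomposition meets the bound.
Whenever $\nu=O(4^b/b^2)$, we obtain the rate of \eqref{eq:old} with no tail or alignment condition.
The coefficient of $\alpha^{-2}$ is $3$, whereas in \eqref{eq:old} it is at least $4$.

\subsection{Deterministic Rounding and All Invertible Transforms}

\begin{definition}
For $0<\eta\le1$, the data are \emph{$\eta$-smoothed} if each $x_j$ is a nondegenerate Gaussian vector, with arbitrary mean, such that
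\[
\Cov(x_j)\succeq\eta\,d^{-1}\E[x_j^\top Hx_j]\,H^{-1}.
\]
In this case we use $M=\sum_j\E x_jx_j^\top$ and draw $P$ independently of the data.
\end{definition}

In the metric of the loss, the variance in each direction must thus be at least an $\eta$ fraction of the average energy per direction.
The means can be any calibration set.
Damping fits this definition as well.
If $x_j=m_j+\sqrt{\gamma/d}\,\|m_j\|g_j$ with $m_j\ne0$ and standard Gaussian $g_j$, then $M$ is exactly the $\gamma$-damped Gram matrix of the $m_j$ used by WUSH-KV.
These data are $\eta$-smoothed for $\eta=\gamma/((1+\gamma)\operatorname{cond}H)$.

\begin{theorem}
\label{thm:actual}
Let the data be $\eta$-smoothed, and put
\[
\xi=\min\left(\frac\delta\eta,\ \frac{\delta^2}\eta+\frac1d\right),\qquad \mathcal E=\chi^4\xi^{1/700}.
\]
There are absolute constants $b_0,c_0>0$ such that, if $b\ge b_0$ and $\mathcal E\le c_0$, every invertible $T$ satisfies $\E\,\ell(T)\ge(1-O(\mathcal E))\,\ell_0$ and
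\[
\E\,\ell(T_\star)\le\left(1+2\alpha^{-2}+O(\alpha^{-3}+\mathcal E)\right)\E\,\ell(T).
\]
\end{theorem}

Appendix~\ref{app:actual} proves the theorem, with no attempt to optimize the exponent $1/700$.
The competitor may depend on $b$, on $H$, and on the whole distribution of the data.
If $\eta\ge2^{-b/2}$ and $\chi\le2^{cb}$ for a small absolute $c$, then $\mathcal E$ is exponentially small in $b$, uniformly in $d$.
If $\chi$ is bounded and $d\ge b^C$, then $\eta\ge b^C\delta^2$ already gives $\mathcal E=O(\alpha^{-3})$.

\subsection{Sharpness}

\begin{proposition}
\label{prop:sharp}
Fix a sufficiently large $b$.
The supremum of $\E\,\lmod(T_\star)/\lmod(T)$ over dimensions, data, Hessians, and competitors is
\begin{enumerate}
\item[(a)] at least $1+3\alpha^{-2}-O(\alpha^{-4})$ for balanced $T$ and $\nu=1$;
\item[(b)] at least $1-\alpha^{-2}+m\delta^2/13$ for balanced $T$ and $\nu\le m$, where $m$ is any power of two;
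\item[(c)] infinite for unrestricted $T$, even at any fixed $d>\alpha^2$.
\end{enumerate}
For $\eta$-smoothed data with $\chi=1$, the supremum of $\E\,\ell(T_\star)/\E\,\ell(T)$ is
\begin{enumerate}
\item[(d)] at least $1+2\alpha^{-2}-O(\alpha^{-4})$ for $\eta=1/2$;
\item[(e)] at least $\delta^2/(25\eta)$ for every $\eta$.
\end{enumerate}
\end{proposition}

The constructions are in Appendix~\ref{app:sharp}.
Parts (a) and (d) show that both leading constants are exact, and (b) shows that the term $\nu\delta^2$ has the correct order.
By (c), the balance restriction cannot be dropped for unperturbed data.
By (e), the smoothing level $b^C\delta^2$ for wide groups is optimal up to the factor $b^C$.

\section{Conclusion}

A random choice of eigenvector signs and order replaces the tail and alignment conditions in the WUSH-KV guarantee.
For slightly perturbed data, the same transform is near-optimal among all invertible transforms under deterministic rounding, and the worst-case excess is asymptotic to $2\alpha_b^{-2}$.
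Theorem~\ref{thm:model} is explicit at finite bitwidth.
Theorem~\ref{thm:actual} is a high-rate statement and gives no numerical guarantee at 2 bits.
Sharper dependence on the condition number and an analogue for percentile-clipped affine quantizers remain open.

\appendix

\section{Clipping Without Tail or Alignment Conditions}
\label{app:model}

We first evaluate the Gaussian constants and then bound the clipping loss of $T_\star$ for arbitrary data.

\subsection{Gaussian constants}

If a probability density $h$ on $\R$ has total variation at most $V$, then $|\sum_{k\in\mathbb Z}h(t+k)-1|\le V$ for all $t$.
Hence every bounded $1$-periodic $\psi$ satisfies
\begin{equation}
\Big|\int\psi h-\int_0^1\psi\Big|\le V\int_0^1|\psi| .
\label{eq:wrap}
\end{equation}
Asymptotics of the following kind are classical~\citep{hui}.
We derive the precise form that we need.

\begin{lemma}
\label{lem:gauss}
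As $b\to\infty$, we have $\alpha^2\sim4b\ln2$, $\delta^2=\Theta(\alpha^{-1}e^{-\alpha^2/2})$, and
\[
\frac{12p}{\delta^2}=1+O(\alpha^{-2}),\qquad
\frac{12\omega}{\delta^2}=2\alpha^{-2}+O(\alpha^{-4}),\qquad
\frac{12D}{\delta^2}=1+2\alpha^{-2}+O(\alpha^{-4}).
\]
\end{lemma}

\begin{proof}
Let $\hat\zeta$ be the level nearest to $\zeta$.
In the proof of their Gaussian clipping lemma, \citet[Appendix~B.3]{wushkv} show that $\alpha\to\infty$, $D\to0$, $\omega\le(2^b-1)^{-2}$, and
\begin{equation}
\E\hat\zeta^2=\E\zeta\hat\zeta,\qquad \E[\zeta\hat\zeta(\hat\zeta-\zeta)^2]=\tfrac14\delta^2\,\E\zeta\hat\zeta .
\label{eq:stationary}
\end{equation}
Since $D\to0$, also $\delta\to0$.
The first identity gives $1-\E\zeta\hat\zeta=D\le\delta^2/4+\omega=O(\delta^2)$.

On $|\zeta|\le\alpha$ we have $\hat\zeta-\zeta=\delta f'(\zeta/\delta)$, and $\int_0^1f'^2=1/12$.
Let $\phi$ be the Gaussian density and apply \eqref{eq:wrap} to the density $t^2\phi(t)$ rescaled by $\delta$.
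Since $\E[\zeta^2;|\zeta|>\alpha]\le3\alpha^{-2}$, the event $|\zeta|\le\alpha$ contributes $\frac{\delta^2}{12}(1+O(\delta+\alpha^{-2}))$ to the left side of the second identity in \eqref{eq:stationary}.
The remaining contribution is therefore
\[
\alpha^2\omega+\alpha\,\E(|\zeta|-\alpha)_+^3=\tfrac16\delta^2\left(1+O(\delta+\alpha^{-2})\right).
\]
Writing $\phi(\alpha+t)=\phi(\alpha)e^{-\alpha t-t^2/2}$ shows, for $k\le3$, that
\[
\E[(|\zeta|-\alpha)^k;|\zeta|>\alpha]=2\,k!\,\phi(\alpha)\alpha^{-k-1}(1+O(\alpha^{-2})).
\]
Thus $\delta^2=\Theta(\phi(\alpha)/\alpha)$, and in particular $\delta=O(\alpha^{-4})$.
The estimates for $p$ and $\omega$ follow, and $\delta=2\alpha/(2^b-1)$ gives the estimate for $\alpha$.
Finally, \eqref{eq:wrap} gives $D=\frac{\delta^2}{12}(1+O(\delta+p))+\omega$.
\end{proof}

Since $K=1+O(\alpha^{-1})$ and $d/(d-3)=1+O(\alpha^{-2})$ for $d>\alpha^2$, the lemma implies
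\begin{equation}
\Gamma\le2\alpha^{-2}+O(\alpha^{-3}+\nu\delta^2).
\label{eq:gamma}
\end{equation}

\subsection{The clipping loss}

Let $a$ be a unit vector and $s$ a uniform vector of signs.
For $t>0$, \citet{bentkus} prove $\Prob(\langle s,a\rangle\ge t)\le3.18\,\Prob(\zeta\ge t)$.
\citet[Theorem~1.1]{pinelis} proves the same inequality with $1+14.11/t$ in place of $3.18$.
Let $\varphi(t)=-\operatorname{sign}(t)(|t|-\alpha)_+$.
Using these bounds at $t=\alpha$ and integrating them over $t\ge\alpha$ gives
\begin{equation}
\Prob(|\langle s,a\rangle|>\alpha)\le Kp,\qquad \E\,\varphi(\langle s,a\rangle)^2\le K\omega .
\label{eq:rademacher}
\end{equation}

\begin{lemma}
\label{lem:clip}
The clipping errors of $T_\star$ satisfy $\frac12\sum_j\E\,o_j^\top B_\star o_j\le\Gamma\ell_0$.
This also holds for random columns independent of $P$, with $M=\sum_j\E x_jx_j^\top$.
\end{lemma}

\begin{proof}
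If $d\le\alpha^2$, nothing is clipped, so assume $d>\alpha^2$.
Fix a nonzero column $x$ and an index $k$.
Put
\[
z=\Lambda^{-1/4}U^\top L^\top x,\qquad a=z/\|z\|,\qquad r=\|z\|/\sqrt d,\qquad R=\Had P .
\]
Then $T_\star x=Rz$ and $B_\star=R\Lambda^{1/2}R^\top$.

\textit{1. Reduce to two rows.}
Write row $i$ of $R$ as $s^{(i)}/\sqrt d$, and let $F(s)=\varphi(\langle s,a\rangle)$ and $g(s)=s_kF(s)$.
Then $o_i=rF(s^{(i)})$ and $(R^\top o)_k=rd^{-1/2}\sum_ig(s^{(i)})$.
The entrywise product of two distinct rows $s^{(i)},s^{(i')}$ does not depend on the random signs, and it sums to zero.
The pair is therefore distributed as $(s,s\circ v)$, where $s$ is uniform and $v$ is an independent uniform sign vector with sum zero.
Expand $g(s)=\sum_J\hat g(J)\prod_{l\in J}s_l$, and let $\lambda_m=\E\prod_{l\le m}v_l$.
By orthogonality of the characters,
\begin{equation}
\E(R^\top o)_k^2=r^2\Big(\E g^2+(d-1)\sum_J\lambda_{|J|}\,\hat g(J)^2\Big).
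\label{eq:fourier}
\end{equation}

\textit{2. Evaluate the multipliers.}
The $\lambda_m$ are normalized Krawtchouk values.
The identity $\prod_l(1+tv_l)=(1-t^2)^{d/2}$ shows that they vanish for odd $m$ and that
\[
\lambda_{2m}=(-1)^m\binom{d/2}{m}\Big/\binom d{2m},\qquad
\frac{\lambda_{2m+2}}{\lambda_{2m}}=-\frac{2m+1}{d-2m-1}.
\]
Since $4$ divides $d$, we have $\lambda_m=\lambda_{d-m}$.
Hence $\lambda_0=\lambda_d=1$, $\lambda_2=\lambda_{d-2}<0$, and $|\lambda_m|\le3/((d-1)(d-3))$ for $4\le m\le d-4$.

\textit{3. Bound the two extreme coefficients.}
Flipping $s_l$ changes $F(s)$ by at most $2|a_l|$.
By \eqref{eq:rademacher}, the change is nonzero with probability at most $2Kp$.
Thus $|\hat F(J)|\le2Kp|a_l|$ whenever $l\in J$.
Now $\hat g(\emptyset)=\hat F(\{k\})$ and $\hat g([d])=\hat F([d]\setminus\{k\})$, and some $l\ne k$ has $a_l^2\le1/(d-1)$.
Substituting in \eqref{eq:fourier} and using $\sum_J\hat g(J)^2=\E g^2\le K\omega$ yields
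\[
\E(R^\top o)_k^2\le\frac{\|z\|^2}d\Big(\frac d{d-3}K\omega+4K^2p^2\Big)+4K^2p^2z_k^2 .
\]
Multiply by $\sigma_k/2$ and sum over $k$ and over the columns.
Since $\sum_j\E z_jz_j^\top=\Lambda^{1/2}$, the result is $\Gamma\ell_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:model}]
The rounding term is treated as in \citet{wushkv}.
If all coordinates were included, the first term of \eqref{eq:model} would be $\delta^2\tr(TMT^\top)\tr(B_T)/(24d)$.
This equals $\ell_0$ at $T_\star$, so Lemma~\ref{lem:clip} gives $\E\,\lmod(T_\star)\le(1+\Gamma)\ell_0$.
For any $T$, it is at least $\ell_0$, because
\[
\sum_i\sigma_i=\|L^\top M^{1/2}\|_*\le\|L^\top T^{-1}\|_{\mathrm F}\,\|TM^{1/2}\|_{\mathrm F},
\]
where $\|\cdot\|_*$ is the nuclear norm.
At most $d\alpha^{-2}$ coordinates of a column are clipped.
For balanced $T$, the first term of \eqref{eq:model} is therefore at least $(1-\alpha^{-2})\ell_0$.
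This proves the first inequality, and \eqref{eq:gamma} gives the second.
\end{proof}

\section{Near-Optimality Under Deterministic Rounding}
\label{app:actual}

We first show that a small loss forces the transformed perturbation to exceed the quantization step in most directions.
We then deduce the white-noise formula, separately for wide and narrow groups, and sum over the columns.

In the next three lemmas, $\delta\le1$ and $y$ is a nondegenerate Gaussian vector with arbitrary mean and $\E\|y\|^2=d$.
The quantities $\Delta,u,e,n,o$ refer to $y$, so $\E\Delta^2=\delta^2$.
We use the standard fact that every fixed $L^q$ norm of the length of a Gaussian vector is at most a constant times its $L^2$ norm.
In particular, $\E\|y\|^4\le3d^2$.

\subsection{Contracted directions}

\begin{lemma}
\label{lem:thin}
Let $A\succ0$ satisfy $\E y^\top Ay=d$ and $\Cov(y)\succeq\eta A^{-1}$.
If $A$ has $k\ge1$ eigenvalues at least $\beta$, where $800\le\beta\le\eta/\delta^2$, then
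\[
\E e^\top Ae\ge c\,\beta\delta^2d\,(k/d)^5 .
\]
\end{lemma}

\begin{proof}
Let $W$ be the span of the $k$ eigenvectors, with orthogonal projection $\Pi$.
Put $\|v\|_W=\|A^{1/2}\Pi v\|$, so that $\|\Pi v\|\le\beta^{-1/2}\|v\|_W$.
Since $\beta\delta^2\le\eta$, we can write $y=y_0+\delta\sqrt\beta A^{-1/2}g$, where $g$ is standard Gaussian on $W$ and independent of $y_0$.
Let $\Omega$ be the event that no $u_i$ is an integer and
\[
\|g\|^2\le100k,\qquad\|y\|_W^2\le100d,\qquad\|y\|^2\ge d/2 .
\]
The Paley--Zygmund and Markov inequalities give $\Prob(\Omega)\ge\frac1{12}-\frac2{100}>\frac1{16}$.
Fix $y_0$.
Below, $g$ and $g'$ range over values for which $\Omega$ holds, and primes mark the quantities belonging to $g'$.

\textit{1. Count the possible codes.}
We have $\|y-y'\|\le\delta\|g-g'\|\le20\delta\sqrt k$, so
\[
\|u-u'\|\le\frac{\sqrt d}\delta\cdot\frac{2\|y-y'\|}{\|y\|}<60\sqrt k .
\]
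Thus $u$ lies in an open ball of radius $60\sqrt k$ in the space $W+\R y_0$, of dimension at most $k+1$.
The hyperplanes $u_i=m$, $m\in\mathbb Z$, cut this ball into regions on which $\lfloor u\rfloor$ is constant.

For finitely many hyperplanes and an open convex set, the number of regions is at most the number of subfamilies that have independent normals and a common point in the set, counting the empty subfamily.
This follows by the deletion--restriction induction~\citep{zaslavsky}: a new hyperplane adds as many regions as the old ones cut out on it.
Here, such a subfamily consists of at most $k+1$ coordinates and an integer vector of values for them.
There are at most $(3d/k)^{k+1}$ choices of coordinates.
The integer vector lies in a ball of radius $60\sqrt k$.
Since $\sum_{m\in\mathbb Z}\exp(-(m-t)^2)\le3$ for all $t$, there are at most $\exp(3600k)\,3^{k+1}$ such vectors.
Hence $\lfloor u\rfloor$ takes at most $(Cd^2/k^2)^k$ values.

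\textit{2. Show that each code serves a small set.}
Suppose $\lfloor u\rfloor=\lfloor u'\rfloor$ and $\lambda=\|y'\|/\|y\|\le1$.
Then $\Q(y')=\lambda\Q(y)$, so $y'-y=(\lambda-1)y+\lambda e-e'$.
Because $y-y'\in W$,
\[
(1-\lambda)\|y\|_W\le\frac{\langle y-y',y+y'\rangle}{\|y\|^2}\|y\|_W\le\frac{400}\beta\|y-y'\|_W\le\frac12\|y-y'\|_W .
\]
It follows that $\delta\sqrt\beta\,\|g-g'\|=\|y-y'\|_W\le2(\|e\|_W+\|e'\|_W)$.
For each code, the set of $g$ with $\|e\|_W\le t\delta\sqrt{\beta k}$ therefore has diameter at most $4t\sqrt k$.
A ball of radius $\varrho$ in $\R^k$ has volume at most $(2\pi\mathrm e/k)^{k/2}\varrho^k$, so this set has Gaussian measure at most $(7t)^k$.

\textit{3. Sum over the codes.}
Take $t=c(k/d)^2$ with $c$ small.
The first two steps give $\Prob(\Omega,\ \|e\|_W\le t\delta\sqrt{\beta k})\le\frac1{32}$.
Thus $\E e^\top Ae\ge\E\|e\|_W^2\ge t^2\delta^2\beta k/32$.
\end{proof}

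\subsection{Wide groups}

\begin{lemma}
\label{lem:wide}
Let $0<\varepsilon\le1$ and $\tau=\delta/\varepsilon$.
Suppose $\Cov(y)\succeq\tau^2(I-\Pi)$ for an orthogonal projection $\Pi$ with $\max(1,\rank\Pi)\le\varepsilon^8d$.
Then, for $0\preceq G\preceq I$,
\[
-C\varepsilon\delta^2d\le\E e^\top Ge-\frac{\delta^2}{12}\tr G\le\E o^\top Go+C\varepsilon\left(\delta^2d+\E\|o\|^2\right).
\]
\end{lemma}

\begin{proof}
\textit{1. Freeze the step and complete the noise.}
Write $y=y_0+\tau(I-\Pi)g$ with $g$ standard Gaussian and independent of $y_0$.
Define
\[
y'=y_0+\tau g,\qquad\Delta'=\E[\Delta\mid y_0],\qquad u'=y'/\Delta' .
\]
Let $e'=n'+o'$ be the error of quantizing $y'$ with step $\Delta'$.
Given $y_0$, the $u_i'$ are independent Gaussians whose densities have total variation at most $V=\Delta'/\tau$.
Jensen's inequality gives $\E[\Delta'^2V]\le C\varepsilon\delta^2$ and $\E[\Delta'^2V^2]\le C\varepsilon^2\delta^2$.
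The Gaussian Poincar\'e inequality gives $\E(\Delta-\Delta')^2\le\delta^2\tau^2/d$, so $(1-\varepsilon)\delta^2\le\E\Delta'^2+C\varepsilon\delta^2$ and $\E\Delta'^2\le\delta^2$.
It also shows that
\[
Z=\frac{\sqrt d}\delta|\Delta-\Delta'|+\|y-y'\|
\qquad\text{satisfies}\qquad
\E Z^2\le2\tau^2(1+\rank\Pi)\le4\varepsilon^6\delta^2d .
\]

\textit{2. Compare the errors.}
Since $\Delta'(u-u')=(\Delta'-\Delta)u+y-y'$, we have $\Delta'\|u-u'\|\le Z$.
The map $t\mapsto\clip(t)-t$ is $1$-Lipschitz and vanishes at zero, so $\|o-o'\|\le2Z$.
The scalar error $\psi(t)=\clip(\lfloor t\rfloor+\frac12)-t$ satisfies $|\psi(t)|\le|t|+\frac12$ and
\[
|\psi(t)-\psi(t')|\le|t-t'|+\mathbf 1\{\lfloor t\rfloor\ne\lfloor t'\rfloor\}
\le2\varepsilon^{-2}|t-t'|+\mathbf 1\{\operatorname{dist}(t',\mathbb Z)\le\varepsilon^2\}.
\]
Let $N$ count the coordinates of $u'$ within $\varepsilon^2$ of an integer.
From $e-e'=(\Delta-\Delta')\psi(u)+\Delta'(\psi(u)-\psi(u'))$ we obtain $\|e-e'\|\le4\varepsilon^{-2}Z+\Delta'\sqrt N$.
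By \eqref{eq:wrap}, $\E[N\mid y_0]\le2\varepsilon^2d(1+V)$.
Consequently,
\begin{equation}
\E\|e-e'\|^2+\E\|o-o'\|^2\le C\varepsilon^2\delta^2d .
\label{eq:couple}
\end{equation}

\textit{3. Bound the frozen error.}
Condition on $y_0$, and let $h$ be the density of $u_i'$.
On each interval $[m,m+1)$, the function $\psi$ has slope $-1$.
Hence the variance of $\psi(u_i')$ is at least $\frac1{12}\sum_m\min_{[m,m+1]}h\ge(1-V)/12$.
By conditional independence,
\[
\E e'^\top Ge'\ge\tfrac1{12}\E[\Delta'^2(1-V)]\tr G\ge\tfrac1{12}\delta^2\tr G-C\varepsilon\delta^2d .
\]
For the upper bound, let $\bar n,\bar o$ be the conditional means of $n',o'$.
The diagonal entries of $\E[e'e'^\top-o'o'^\top\mid y_0]$ are $\E[n_i'^2\mid y_0]\le\Delta'^2(1+V)/12$, by \eqref{eq:wrap}.
Its other entries agree with those of $\bar n\bar n^\top+\bar n\bar o^\top+\bar o\bar n^\top$.
Since $n_i'=\Delta'(f\circ\clip)'(u_i')$ and $|f|\le1$, integration by parts gives $|\bar n_i|\le\Delta'V$.
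Thus $\E\|\bar n\|^2\le C\varepsilon^2\delta^2d$.
The off-diagonal part of $G$ has operator norm at most $1$, so
\begin{align*}
\E e'^\top Ge'-\E o'^\top Go'
&\le\tfrac1{12}\E[\Delta'^2(1+V)]\tr G+\E\left[\|\bar n\|^2+2\|\bar n\|\|\bar o\|\right]\\
&\le\tfrac1{12}\delta^2\tr G+C\varepsilon\left(\delta^2d+\E\|o'\|^2\right).
\end{align*}
Both bounds transfer to $e$ and $o$ by \eqref{eq:couple} and the inequality $v^\top Gv\le(1+\varepsilon)w^\top Gw+2\varepsilon^{-1}\|v-w\|^2$.
\end{proof}

\subsection{Narrow groups}

When $d$ is small, the step cannot be frozen.
We instead integrate by parts along rotations, which preserve it.

\begin{lemma}
\label{lem:narrow}
Suppose $\Cov(y)\succeq vI$ for a scalar $v\ge\delta$, and put $\mathcal R=d\,(\delta/v)^{1/9}(\delta^2+\E\|e\|^2)$.
Then, for $0\preceq G\preceq I$,
\[
-Cd^2\mathcal R\le\E e^\top Ge-\frac{\delta^2}{12}\tr G\le\E o^\top Go+Cd^2\mathcal R .
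\]
\end{lemma}

\begin{proof}
Let $\tilde n=\Delta f'(u)$ be the error of the unbounded grid.
Fix $i,j$, possibly equal, and choose $l\notin\{i,j\}$.
The operator $\D=y_l\partial_i-y_i\partial_l$ generates rotations that preserve $\Delta$, and also $y_j$ when $j\ne i$.

\textit{1. Differentiate along a rotation.}
Take $(F,N)=(\Delta^2f(u_i),\tilde n_i)$ and $Y\in\{e_j,\tilde n_j\}$.
When $i\ne j$, also allow $(F,N)=(\Delta^2f(\clip u_i),n_i)$ and $Y\in\{e_j,n_j\}$.
In all cases $\D F=y_lN$ almost everywhere.
If $i\ne j$, then $Y$ is constant on each orbit.
If $i=j$, then $Y$ jumps only where $F=0$, and $\D Y=-y_l$ elsewhere.
Thus $FY$ is continuous and piecewise smooth on each orbit, with
\[
\D(FY)=y_l\Psi,\qquad\Psi=NY-\mathbf 1\{i=j\}F .
\]

\textit{2. Integrate by parts.}
Let $h$ be the density of $y$, and put $a=\sqrt v\,(\delta/v)^{4/9}$ and $\kappa=y_l/(y_l^2+a^2)$.
The integral of $\D(\kappa FYh)$ over every orbit is zero, so
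\[
\E\Psi=\E[(1-y_l\kappa)\Psi]-\E[FY(\D\kappa+\kappa\,\D\log h)].
\]
The density of $y_l$ is at most $v^{-1/2}$, so $\E(1-y_l\kappa)^4\le\E[a^2/(y_l^2+a^2)]\le\pi a/\sqrt v$.
We also have $|N|\le\Delta$, $|F|\le\Delta^2$, $|\kappa|\le1/a$, $|\D\kappa|\le\|y\|/a^2$, and $|\D\log h|\le\|y\|\|\nabla\log h\|$.
The vector $\nabla\log h(y)$ is Gaussian with mean square length at most $d/v$.
H\"older's inequality now gives
\[
|\E\Psi|\le C\delta\left(\delta+(\E Y^2)^{1/2}\right)\Big(\Big(\frac a{\sqrt v}\Big)^{1/4}+\frac{\delta\sqrt d}{a^2}+\frac{\delta d}{a\sqrt v}\Big)\le C\mathcal R .
\]

\textit{3. Read off the second moments.}
For $i=j$ and $Y=\tilde n_i$, this says $\E\tilde n_i^2=\E F+O(\mathcal R)$.
The identity $f'^2+2f=\frac14$ gives $\E\tilde n_i^2+2\E F=\delta^2/4$, so $\E F=\delta^2/12+O(\mathcal R)$.
Therefore $\E\tilde n\tilde n^\top$ and $\E\tilde ne^\top$ both equal $\delta^2I/12$ up to $O(\mathcal R)$ in each entry.
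The lower bound follows from $e^\top Ge\ge2\tilde n^\top Ge-\tilde n^\top G\tilde n$.
For the upper bound, write $ee^\top-oo^\top=ne^\top+en^\top-nn^\top$.
The off-diagonal entries have expectation $O(\mathcal R)$, and the diagonal entries are $n_i^2\le\tilde n_i^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:actual}}

Replacing $x_j$ by $L^\top x_j$ and $T$ by $TL^{-\top}$, and rescaling the data, we may assume $H=I$ and $\tr M=d$.
Then $M$ has eigenvalues $\sigma_i^2$, with $\chi^{-1}\le\sigma_i\le\chi$.
The mean $\bar\sigma$ of the $\sigma_i$ lies in $[\chi^{-1},1]$, and $\ell_0=\delta^2d\bar\sigma^2/24$.
The weights $w_j=\E\|x_j\|^2/d$ sum to $1$, and $\Cov(x_j)\succeq\eta w_jI$.

Put $\varepsilon=\xi^{1/350}$ and $v=\eta\varepsilon^{50}$, so that $\mathcal E=\chi^4\sqrt\varepsilon\le c_0$.
Choose $b_0$ so that $\delta\le1$.
Then $\delta^2/\eta\le\xi$, and hence $v\ge(\delta/\varepsilon)^2$.
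Call the group \emph{wide} if $d\ge\varepsilon^{-8}$ and \emph{narrow} otherwise.
In the narrow case $1/d>\xi$, so $\xi=\delta/\eta$ and $\delta/v=\varepsilon^{300}$.
The error in Lemma~\ref{lem:narrow} is then
\begin{equation}
d^2\mathcal R\le\varepsilon d^{-1}\left(\delta^2+\E\|e\|^2\right).
\label{eq:narrow}
\end{equation}

\textbf{Lower bound for an arbitrary transform.}
We may assume $\E\,\ell(T)\le\ell_0$.
The column losses $\ell_j=\E e_j^\top B_Te_j$ then sum to at most $\delta^2d$.

\textit{1. Discard columns with large loss.}
Call $j$ good if $\ell_j\le\varepsilon^{-9}\delta^2d\,w_j$.
The other columns have total weight at most $\varepsilon^9$.
Thus $M'=\sum_{j\text{ good}}\E x_jx_j^\top$ satisfies $0\preceq M-M'$ and $\tr(M-M')\le\varepsilon^9d$.
Rescale $T$ so that $\tr(TM'T^\top)=d$.
The numbers $\rho_j^2=\E\|Tx_j\|^2/d$ then sum to $1$ over good $j$.

\textit{2. Show that good columns are smooth on the scale of the grid.}
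For good $j$, put $y=Tx_j/\rho_j$ and $A=(\rho_j^2/w_j)B_T$.
Then
\[
\E\|y\|^2=\E y^\top Ay=d,\qquad\Cov(y)\succeq\eta A^{-1},\qquad\E e^\top Ae=\ell_j/w_j\le\varepsilon^{-9}\delta^2d .
\]
If $A$ had at least $\varepsilon^8d$ eigenvalues of size at least $\varepsilon^{-50}$, Lemma~\ref{lem:thin} would give $\E e^\top Ae\ge c\varepsilon^{-10}\delta^2d$.
This is impossible for small $c_0$.
Hence $\Cov(y)\succeq v(I-\Pi)$ for a projection of rank less than $\varepsilon^8d$.
In the wide case Lemma~\ref{lem:wide} applies.
In the narrow case $\Pi=0$ and Lemma~\ref{lem:narrow} applies.

\textit{3. Sum the bounds.}
Let $B_T$ have eigenvalues $\beta_k$ and orthonormal eigenvectors $q_k$.
Put $\theta=\varepsilon^{-1/2}$ and $B'=\sum_k\min(\beta_k,\theta)q_kq_k^\top\preceq B_T$.
Use $G=B'/\theta$ in the applicable lemma, multiply by $\theta\rho_j^2$, and sum over good $j$.
In the narrow case, $M'\succeq(\chi^{-2}-\varepsilon)I\succeq\frac12\chi^{-2}I$, so $\|T\|^2\le2\chi^2d$.
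The last term in \eqref{eq:narrow} is then controlled by
\[
d^{-1}\sum_j\E\|e_j\|^2\le d^{-1}\|T\|^2\sum_j\ell_j\le2\chi^2\delta^2d .
\]
In both cases we obtain
\begin{equation}
2\,\E\,\ell(T)\ge\frac{\delta^2}{12}\tr B'-C\chi^2\sqrt\varepsilon\,\delta^2d .
\label{eq:lower}
\end{equation}

\textit{4. Bound the truncated trace.}
Let $\mu_k=q_k^\top M'q_k$.
Since $B_T^{-1}=TT^\top$, it is convenient to multiply $T$ on the right by an orthogonal matrix, and rotate the data inversely, so that $T$ is symmetric.
This changes none of the preceding quantities except for conjugating $M$ and $M'$, and we define $\mu_k$ after this rotation.
Then $T^\top T=B_T^{-1}$, so $\sum_k\mu_k/\beta_k=d$, while $\sum_k\mu_k\le d$.
Cauchy--Schwarz gives
\[
\Big(\sum_k\sqrt{\mu_k}\Big)^2\le\tr B'\sum_k\frac{\mu_k}{\min(\beta_k,\theta)}\le(1+\sqrt\varepsilon)\,d\tr B' .
\]
Moreover, $\sqrt{\mu_k}\ge q_k^\top M^{1/2}q_k-(q_k^\top(M-M')q_k)^{1/2}$, so $\sum_k\sqrt{\mu_k}\ge d(\bar\sigma-\varepsilon^{9/2})$.
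Substituting in \eqref{eq:lower} and using $\bar\sigma\ge1/\chi$ proves $\E\,\ell(T)\ge(1-C\mathcal E)\ell_0$.

\textbf{Upper bound for randomized WUSH.}
Fix $P$.
Then $T_\star$ is an orthogonal matrix times $M^{-1/4}$.
The numbers $\rho_j^2=\E\|T_\star x_j\|^2/d$ sum to $\bar\sigma$ and satisfy $\rho_j^2\le w_j/\min_i\sigma_i$.
Hence $y=T_\star x_j/\rho_j$ has $\Cov(y)\succeq(\eta/\chi)I\succeq vI$.
Apply Lemma~\ref{lem:wide} or Lemma~\ref{lem:narrow} with $G=B_\star/\chi$, using $\E\|e\|^2\le\delta^2d+\E\|o\|^2$ in \eqref{eq:narrow}.
Multiplying by $\chi\rho_j^2$ and summing gives
\[
2\,\E\,\ell(T_\star)\le2\ell_0+\sum_j\E o_j^\top B_\star o_j+C\varepsilon\chi\Big(\delta^2d\bar\sigma+\sum_j\E\|o_j\|^2\Big).
\]
Now average over $P$.
Since $B_\star\succeq I/\chi$, Lemma~\ref{lem:clip} yields $\E\,\ell(T_\star)\le(1+\Gamma)(1+C\varepsilon\chi^2)\ell_0$.
Finally, $\nu\delta^2\le\chi\xi\le\mathcal E$.
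Combining \eqref{eq:gamma} with the lower bound proves the theorem.
\qed

\section{Matching Examples}
\label{app:sharp}

This appendix proves Proposition~\ref{prop:sharp}.
Except in (c), we rotate a base data set by a Haar orthogonal matrix $O$ that preserves $M$ and $H$.
The competitor undoes $O$, so its loss does not depend on $O$.
The transform $T_\star$ is independent of $O$, and some fixed $O$ makes its expected loss at least the average over $O$.
It therefore suffices to bound that average.

Let $\zeta_k$ be a coordinate of a uniform point on the sphere of radius $\sqrt k$ in $\R^k$.
It converges to $\zeta$ in distribution and has bounded fourth moment.
If $H=I$ and $M\propto I$, then $T_\star$ is a multiple of an orthogonal matrix, and each RMS-normalized coordinate has the law of $\zeta_d$.
Thus, as $d\to\infty$ through powers of two,
\begin{equation}
\frac{\E\,\lmod(T_\star)}{\ell_0}\to1-p+\frac{12\omega}{\delta^2},\qquad
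\frac{\E\,\ell(T_\star)}{\ell_0}\to\frac{12D}{\delta^2}.
\label{eq:haar}
\end{equation}
By Lemma~\ref{lem:gauss}, both limits are $1+2\alpha^{-2}+O(\alpha^{-4})$.

\textbf{(a) The constant 3.}
Let $H=I$, and let $k$ be the largest integer below $d/\alpha^2$.
The base columns are all vectors with exactly $k$ nonzero entries, each equal to $\pm\sqrt{d/k}$.
Under $T=O^\top$, these entries are clipped by an amount that tends to zero.
Hence $\lmod(T)/\ell_0\to1-\alpha^{-2}$, and \eqref{eq:haar} gives the claim.

\textbf{(b) The spectral term.}
Let $d=km$ with $k$ a power of two, and let $H=\diag(I_k,t^2I_{d-k})$ with $0<t<1$.
The base columns are $H^{1/2}s$ for $s\in\{\pm1\}^d$, and $O$ rotates the first $k$ coordinates.
Then $M\propto H$ and $\nu\le m$.
With $\Had_m$ a normalized Hadamard matrix of order $m$, the competitor $T=(\Had_m\otimes I_k)O^\top$ is balanced.
For small $t$ its output entries have nearly equal magnitudes, so none is clipped and $\lmod(T)=\ell_0$.

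Scale $T_\star$ to be orthogonal.
It maps the first coordinate block onto the span of $k$ columns of $\Had$, and $B_\star$ dominates the projection onto that span.
In the limit $t\to0$, each transformed column $y$ is uniform on the sphere of radius $\sqrt k$ in the span, and its RMS-normalized coordinates have the law of $\zeta_k$.
In this limit, Jensen's inequality gives
\[
\E o^\top B_\star o\ge k^{-1}(\E\langle o,y\rangle)^2=k\,(\E\zeta_k\varphi(\zeta_k))^2 .
\]
As $k\to\infty$, the last expectation tends to $\E\zeta\varphi(\zeta)=\E\varphi'(\zeta)=-p$.
The value of $\ell_0$ per column tends to $\delta^2k/(24m)$ as $t\to0$.
The clipping term in \eqref{eq:model} is thus asymptotically at least $12p^2\delta^{-2}m\ell_0\ge m\delta^2\ell_0/13$.
Since $T_\star$ is balanced, the rounding term is at least $(1-\alpha^{-2})\ell_0$.

\textbf{(c) Unbalanced competitors.}
Take the columns $\{\pm1\}^d$, the Hessian $H=\diag(\lambda,1,\dots,1)$, and $T=\diag(t,1,\dots,1)$.
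Let $t^2$ decrease to $\alpha^2(d-1)/(d-\alpha^2)$.
The first coordinate is then clipped with vanishing error, so $\lmod(T)$ tends to a value independent of $\lambda$.
However, $\lmod(T_\star)\ge(1-\alpha^{-2})\ell_0\to\infty$ as $\lambda\to\infty$.

\textbf{(d) and (e) Smoothed data.}
Let $H=I$, and choose $a\in\R^d$ with $\|a\|^2\le d$ and $\|a\|^2/d\to1$.
The base columns are $x=\sqrt{1-\eta}\,a'+\sqrt\eta\,g$, where $a'$ ranges over all signed permutations of $a$ and $g$ is standard Gaussian.
These data are $\eta$-smoothed with $M\propto I$, and the RMS $r$ of a column tends to $1$ in $L^2$.
The magnitude of a coordinate's error is its distance to the grid scaled by $r$, which is Lipschitz in $r$.
For the competitor $T=O^\top$, we may therefore set $r=1$ in the limit.

For (d), let $a$ be the all-ones vector and $\eta=1/2$.
Each coordinate is Gaussian with mean $\pm2^{-1/2}$ and variance $1/2$.
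By \eqref{eq:wrap}, its mean squared error is at most
\[
\frac{\delta^2}{12}(1+O(\delta))+O\left(\exp(-(\alpha-1)^2)\right)=\frac{\delta^2}{12}(1+O(\delta)),
\]
where the equality uses Lemma~\ref{lem:gauss}.
Comparison with \eqref{eq:haar} proves (d).

For (e), take the entries of $a$ from the two levels $\delta/2$ and $\alpha$, which is possible because $\delta/2<1<\alpha$.
The limiting mean squared error per coordinate is at most $(1-\sqrt{1-\eta})^2+\eta\le2\eta$.
By \eqref{eq:haar}, the limiting ratio is at least $D/(2\eta)\ge\delta^2/(25\eta)$.
\qed

\end{document}
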